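# The Price of Missing Partial Derivatives: Near-Optimal Mixed-Oracle Methods for Non-Smooth Convex and Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lipschitz problems with a mixed oracle, which returns the function value and a subgradient in one block of variables, but no derivatives in the other $m$ variables. Finite differences give accuracy $\varepsilon$ in about $m/\varepsilon^2$ calls. We determine the true complexity up to logarithmic factors. When the first block has large dimension and $m\le\varepsilon^{-2}$, it is $\varepsilon^{-2}+m^{3/2}/\varepsilon$ for convex minimization. It is $\varepsilon^{-2}+m^2$ for a convex-concave saddle-point problem whose maximizing player has no gradients. Thus about $\varepsilon^{-2/3}$ partial derivatives can be dropped for free in the first problem and $\varepsilon^{-1}$ in the second, and both thresholds are sharp. In particular, with this oracle minimization is polynomially harder than finding a saddle point. The methods accept slightly inexact values and query only the admissible set. The lower bounds hold for all randomized methods, with exact values and unrestricted queries.

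## 1 Introduction

In adversarial training and in simulation-based design, one part of a model can often be differentiated while another part is a black box. This leads to the problems

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\varphi(x,y),\qquad \varphi\text{ convex-concave},\tag{1}$$

$$\min_{x\in\mathcal X}\min_{y\in\mathcal Y}\varphi(x,y),\qquad \varphi\text{ jointly convex},\tag{2}$$

where $\mathcal X\subset\mathbb R^n$, $\mathcal Y\subset\mathbb R^m$, and only $\varphi$ and $\nabla_x\varphi$ are available. Beznosikov, Sadiev and Gasnikov [1] asked when the dimension factor of gradient-free methods can be avoided, and they closed their paper by proposing this mixed oracle for (1).

The obvious approach recovers $\nabla_y\varphi$ from $m$ values and runs a subgradient or cutting-plane method. It takes $\tilde{\mathcal O}(m\min\{n+m,\varepsilon^{-2}\})$ calls, which is the best bound we know of for either problem in the non-smooth Euclidean case. Must $m$ missing derivatives slow the whole method down $m$ times? We show that they need not, and that the two problems have different answers.

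Earlier work on mixed oracles concerns smooth problems. Sadiev et al. [2] put finite differences into an extragradient scheme. Gladin et al. [3] solve both (1) and (2) by nested loops, so the costs of the two blocks multiply. Separate oracles for two blocks are studied in [4] for smooth strongly convex minimization, and in [5] for saddle-point problems with a low-dimensional block. Dorn et al. [6] prove lower bounds for smooth saddle-point problems with mixed access and leave the joint value and gradient cost open. For values alone, Kerger [7] proved a near-quadratic deterministic lower bound, and Zhang et al. [8] proved the randomized bound $\tilde\Omega(m\min\{m,\varepsilon^{-2}\})$.

We use several known tools. Finite differences at a random point follow [9]. The method for (2) builds on dual averaging [10], continuous exponential weights [11] and a concentration argument from [12,13]. The method for (1) combines switching in the spirit of Polyak [14] with accuracy certificates [15]; see [16] for a related link between mistake bounds and minimax theorems. The lower bound follows the plan of [8], which takes a maximum of random linear functions and bounds the posterior mean of their sum.

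### 1.1 Our contributions

Our main result is that, on unit balls with $n\ge\varepsilon^{-2}$, problem (2) has complexity

$$\tilde\Theta\left(\frac1{\varepsilon^2}+\min\left\{\frac{m^{3/2}}{\varepsilon},\frac m{\varepsilon^2}\right\}\right).$$

The upper bound comes from a new method (Theorem 1) that predicts the missing derivatives from the available ones. For $m\le\varepsilon^{-2}$ it computes them on only $\tilde{\mathcal O}(\sqrt m/\varepsilon)$ of its $\tilde{\mathcal O}(\varepsilon^{-2})$ iterations. It works with any prox-function on $\mathcal X$ and any convex body $\mathcal Y$. The lower bound (Theorem 3) uses $x$ as slack variables, which forces a method to learn far more than $m$ linear functions of $y$.

For problem (1) we show that the costs of the two players add (Theorem 2). For all $n$ and $m$ its complexity is

$$\tilde\Theta\big(\min\{n,\varepsilon^{-2}\}+m\min\{m,\varepsilon^{-2}\}\big).$$

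We also settle the high-accuracy case, where (2) costs $\tilde\Theta(nm+m^2)$ and (1) costs $\tilde\Theta(n+m^2)$. For (2), one intermediate range of $n$ remains open (Section 4).

## 2 Notation and Definitions

The sets $\mathcal X$ and $\mathcal Y$ are compact and convex with non-empty interior; a simplex is considered in its affine hull. We write $z=(x,y)$ and $\mathcal Z=\mathcal X\times\mathcal Y$. The space $\mathbb R^n$ carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The set $\mathcal Y$ lies in a Euclidean ball of radius $R$ and contains a ball of radius $\rho$ with center $y^0$. We put $t_+=\max\{t,0\}$ and assume

$$|\varphi(x,y)-\varphi(x',y')|\le M\|x-x'\|+L\|y-y'\|_2\quad\text{on }\mathcal Z.$$

**Definition 1 (Prox-function).** A prox-function is a continuous function $d$ on $\mathcal X$ that is 1-strongly convex with respect to $\|\cdot\|$. We normalize $\min d=0$ and write $\max d=\Omega^2/2$.

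The diameter of $\mathcal X$ is then at most $2\Omega$. We set $V=M\Omega+LR$, take $0<\varepsilon\le V$, and put $\Lambda=\ln(3mV/\varepsilon)$. Tildes hide powers of $\Lambda$, which does not depend on $n$.

**Definition 2 (Mixed oracle).** A call at $z$ returns a subgradient of $\varphi(\cdot,y)$ at $x$ and the number $\tilde\varphi(z)$, where $\tilde\varphi$ is a fixed function with $|\tilde\varphi-\varphi|\le\Delta$.

In the upper bounds we assume, for a large absolute constant $C$, that

$$\Delta\le L\rho\,\big(\varepsilon/(2mV)\big)^{C}.\tag{3}$$

**Definition 3 (Complexity).** A point $\hat z\in\mathcal Z$ is an $\varepsilon$-solution of (1) if $\max_y\varphi(\hat x,y)-\min_x\varphi(x,\hat y)\le\varepsilon$, and of (2) if $\varphi(\hat z)-\min\varphi\le\varepsilon$. In the *standard set-up* both sets are unit Euclidean balls, both norms are Euclidean, $M=L=1$ and $\Delta=0$. There, $N_{\rm sad}$ and $N_{\rm min}$ denote the least worst-case numbers of calls with which a randomized method finds an $\varepsilon$-solution of (1) and (2), respectively, with probability at least $2/3$ on every instance.

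A method is a sequence of Borel maps of its seed and of the past answers. Computation between calls is free.

**Definition 4 (Cutting strategy).** Let $U$ be a convex body and $G$ a set of vectors. An $\eta$-cutting strategy of length $N$ chooses $u_t\in U$ from $g_1,\dots,g_{t-1}$ so that, for every sequence in $G$,

$$\max_{u\in U}\min_{t\le N}\langle g_t,u_t-u\rangle\le\eta.$$

By the minimax theorem there are then convex weights $\lambda_t$, computable without the oracle, such that

$$\sum_t\lambda_t\langle g_t,u_t-u\rangle\le\eta\quad\text{for all }u\in U.\tag{4}$$

The standard Facts A–D used below are stated in the Appendix.

## 3 Main Result

### 3.1 Finite differences inside the admissible set

Fix $\delta\in(0,1)$ and put $\tau=\delta^3\rho/(4m^3)$ and $\nu=6\delta V$. A *probe at* $\bar z\in\mathcal Z$ draws $U$ uniformly from $\mathcal X$ and, independently, $U'$ uniformly from the cube with center $y^0$ and side $\rho/\sqrt m$. It calls the oracle at

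$$z'=(1-\delta)\bar z+\delta(U,U')$$

and receives the *probe value* $\tilde\varphi(z')$ and a vector $g_x$. For a unit vector $\mathbf e\in\mathbb R^m$, one more call gives

$$D(\mathbf e)=\big(\tilde\varphi(x',y'+\tau\mathbf e)-\tilde\varphi(z')\big)/\tau.$$

Let $g_y=(D(\mathbf e_1),\dots,D(\mathbf e_m))$ for the standard basis, and let $g=(g_x,g_y)$. The vector $g_y$ is determined by $z'$, but computing it takes $m$ calls.

**Lemma 1 (cf. [9]).** Let $\Delta\le\delta L\tau/(4\sqrt m)$. All the calls above are made in $\mathcal Z$, and with probability at least $1-\delta$ the following hold.

- (a) $|\tilde\varphi(z')-\varphi(\bar z)|\le\nu$, $\|g_x\|_*\le M$ and $\|g_y\|_2\le2L$.
- (b) For every $y\in\mathcal Y$, one call gives $\langle g_y,y-\bar y\rangle$ with error at most $\nu$.
- (c) In problem (2), $\varphi(z)\ge\varphi(\bar z)+\langle g,z-\bar z\rangle-\nu$ for all $z\in\mathcal Z$.
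- (d) In problem (1), for all $(x,y)\in\mathcal Z$,
$$\varphi(x,\bar y)\ge\varphi(\bar z)+\langle g_x,x-\bar x\rangle-\nu,\qquad \varphi(\bar x,y)\le\varphi(\bar z)+\langle g_y,y-\bar y\rangle+\nu.$$

*Proof.* The ball of radius $\delta\rho/2$ around $y'$ lies in $\mathcal Y$, and $\tau'=\sqrt m\,\tau$ is smaller than this radius. So all calls are admissible.

Let $\psi=\pm\varphi(x',\cdot)$, with the sign that makes it convex. It is almost surely differentiable at $y'$. The function $B(u)=\psi(y'+u)-\psi(y')-\langle\nabla\psi(y'),u\rangle$ is convex and non-negative. Every vector $\tau\mathbf e$ lies in the convex hull of the vectors $\pm\tau'\mathbf e_j$, so

$$0\le B(\tau\mathbf e)\le S:=\sum_{j=1}^m\big[\psi(y'+\tau'\mathbf e_j)-2\psi(y')+\psi(y'-\tau'\mathbf e_j)\big].$$

The coordinate $y'_j$ is uniform on an interval of length $\delta\rho/\sqrt m$. The integral of the $j$-th bracket over this interval telescopes to two integrals of a first difference over intervals of length $\tau'$, so it is at most $2L\tau'^2$. Hence

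$$\mathbb E[S/\tau]\le\frac{2m^{5/2}L\tau}{\delta\rho}=\frac{\delta^2L}{2\sqrt m}.$$

By Markov's inequality and the bound on $\Delta$, with probability at least $1-\delta$,

$$|D(\mathbf e)-\langle\nabla_y\varphi(z'),\mathbf e\rangle|\le\delta L/\sqrt m\quad\text{for all unit }\mathbf e.\tag{5}$$

Then $\|g_y-\nabla_y\varphi(z')\|_2\le\delta L$. Also $M\|x'-\bar x\|+L\|y'-\bar y\|_2\le2\delta V$, and $x'$ is almost surely an interior point. This gives (a). For (b), use $\|y-\bar y\|_2D(\mathbf e)$ with $\mathbf e$ along $y-\bar y$; the error is at most $4\delta LR$.

In problem (2), $\varphi$ is almost surely differentiable at $z'$, so $g_x=\nabla_x\varphi(z')$. For (c) and (d), write the corresponding subgradient inequality at $z'$. Replacing $z'$ by $\bar z$ costs at most $4\delta V$, and replacing $\nabla_y\varphi(z')$ by $g_y$ costs at most $2\delta V$. □

We analyze *ideal* probes, in which $D$ is replaced by the exact directional derivative whenever (5) fails. An ideal probe satisfies (a)–(d) almost surely. A run with at most $T$ probes differs from its ideal version with probability at most $T\delta$. We always take $1/\delta$ polynomial in $mV/\varepsilon$, so (3) implies the noise condition of Lemma 1.

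### 3.2 Non-smooth minimization problem

In this subsection we rescale $\|\cdot\|$, $d$ and $\varphi$ so that $M=\Omega=1$.

The method keeps a compact convex set $Q\subset\mathcal Z$ and a function $\Psi(z)$ equal to $d(x)$ plus an affine function of $z$. For $y$ in the projection of $Q$, let

$$h(y)=\min\{\Psi(x,y):(x,y)\in Q\},$$

and let $x(y)$ be the unique minimizer. Put $h=+\infty$ elsewhere. The function $h$ is convex, and strong convexity of $d$ gives

$$\Psi(x,y)\ge h(y)+\tfrac12\|x-x(y)\|^2\quad\text{for }(x,y)\in Q,\tag{6}$$

$$h\big(\tfrac{y+y'}2\big)\le\tfrac12h(y)+\tfrac12h(y')-\tfrac18\|x(y)-x(y')\|^2.\tag{7}$$

Let $p$ be the log-concave density proportional to $e^{-\beta h}$, and define

$$I=\frac1{\operatorname{vol}\mathcal Y}\int e^{-\beta h(y)}dy,\qquad \bar z=\mathbb E_p\,(x(y),y).$$

Thus every $y$ has its own iterate $x(y)$, and the method probes their weighted average. It then predicts $g_y$ from the way $x(y)$ depends on $y$. If the prediction is good, rare corrections are enough. If it is bad, an exact cut forces many iterates to move, and this can happen only a limited number of times.

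With $C_0$ from Fact B, the parameters are

$$\eta=\frac\varepsilon5,\quad \beta=m\ln\frac{2V}\eta,\quad \theta=\min\{\eta,\beta^{-1/2}\},\quad q=\theta\sqrt\beta,\quad s=\sqrt{q/\beta},$$

$$\kappa=\frac1{11000\,C_0},\quad \gamma=\kappa\theta,\quad T=\Big\lceil\frac{30\beta}{\kappa q^2}\Big\rceil,\quad F=\Big\lceil\frac{30\beta}{\kappa q}\Big\rceil,\quad J=\lceil C_0\ln(40T)\rceil.$$

Note that $q\le1$ and $s\ge\theta$. The probes use $\delta=\min\{1/(20T),\theta/(12V)\}$, so $\nu\le\theta/2$.

> **Algorithm 1. Mixed-Oracle Minimization Algorithm (`moMA`)**
>
> Start with $Q=\mathcal Z$ and $\Psi(z)=d(x)$. Repeat the following steps. Stop after $T$ iterations, or after $F$ computations of $g_y$, or if $I=0$.
>
> 1. Probe at $\bar z$ and put $a(y)=\langle g_x,x(y)-\bar x\rangle$.
> 2. Choose $c\in\mathbb R^m$ minimizing $\mathbb E_p|a(y)+\langle c,y-\bar y\rangle|$.
> 3. Draw $y_1,\dots,y_J$ independently from $p$. Using Lemma 1(b), compute an approximation $\hat\sigma$ of $\frac1J\sum_j|\langle g_y-c,y_j-\bar y\rangle|$.
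> 4. **Cut.** If $\hat\sigma\ge s$, compute $g_y$ and replace $Q$ by $\{z\in Q:\langle g,z-\bar z\rangle\le0\}$.
> 5. **Gradient step.** Otherwise draw $\chi\sim\mathrm{Bernoulli}(q)$, and compute $g_y$ only if $\chi=1$. Add $\gamma\langle\hat g,z-\bar z\rangle$ to $\Psi$, where $\hat g=\big(g_x,\ c+\frac\chi q(g_y-c)\big)$.
>
> **Output:** the point $\bar z$ with the smallest probe value.

Fix one iteration and put

$$l(y)=\langle c,y-\bar y\rangle,\qquad r(y)=\langle g_y-c,y-\bar y\rangle,\qquad \sigma=\mathbb E_p|r|.$$

The functions $a,l,r$ have mean zero under $p$. Quantities after the iteration carry the superscript $+$. The function $a$ is not linear, but it still concentrates.

**Lemma 2.** For all real $\lambda$ we have $\ln\mathbb E_pe^{\lambda a}\le\lambda^2/\beta$. In particular, $\mathbb E_pa^2\le2/\beta$.

*Proof.* Take $y,y'$ with finite $h$ and put $t=\|x(y)-x(y')\|$. Then $|a(y)-a(y')|\le t$. By (7), the geometric mean of $e^{-\beta h(y)+\lambda a(y)}$ and $e^{-\beta h(y')-\lambda a(y')}$ is at most

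$$\exp\Big(-\beta h\big(\tfrac{y+y'}2\big)-\frac{\beta t^2}8+\frac{|\lambda|t}2\Big)\le\exp\Big(-\beta h\big(\tfrac{y+y'}2\big)+\frac{\lambda^2}{2\beta}\Big).$$

Fact A gives $\mathbb E_pe^{\lambda a}\cdot\mathbb E_pe^{-\lambda a}\le e^{\lambda^2/\beta}$. The second factor is at least 1 by Jensen's inequality. Letting $\lambda\to0$ gives the bound on the second moment. □

**Lemma 3 (Gradient step).** If $\sigma\le3s$, a gradient step satisfies $\mathbb E_\chi\ln(I^+/I)\le\kappa q^2/2$.

*Proof.* By (6) and $\|g_x\|_*\le1$,

$$h^+\ge h-\frac{\gamma^2}2+\gamma\Big(a+l+\frac\chi q\,r\Big).$$

Hölder's inequality with three factors gives

$$\ln\frac{I^+}I\le\frac{\beta\gamma^2}2+\frac13\Big[\ln\mathbb E_pe^{-3\beta\gamma a}+\ln\mathbb E_pe^{-3\beta\gamma l}+\chi\ln\mathbb E_pe^{-3\beta\gamma r/q}\Big].$$

The first logarithm in the bracket is at most $9\beta\gamma^2$ by Lemma 2.

Comparing $c$ with $0$ in step 2 gives $\mathbb E_p|a+l|\le\mathbb E_p|a|$. So $\mathbb E_p|l|\le2\mathbb E_p|a|\le3/\sqrt\beta$, and $3\beta\gamma\,\mathbb E_p|l|\le9\kappa q\le1/C_0$. By Fact B the second logarithm is at most $81C_0\beta\gamma^2$.

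Finally, $3\beta\gamma\sigma/q\le9\kappa\sqrt q\le1/C_0$. By Fact B the third logarithm is at most $81C_0\beta^2\gamma^2s^2/q^2=81C_0\beta\gamma^2/q$. Since $\mathbb E\chi=q$,

$$\mathbb E_\chi\ln(I^+/I)\le58C_0\beta\gamma^2=58C_0\kappa^2q^2\le\kappa q^2/2.\qquad□$$

**Lemma 4 (Cut).** If $\sigma\ge s/4$, a cut satisfies $I^+\le e^{-\kappa q}I$.

*Proof.* Let $v=a+l+r$, so that $v(y)=\langle g,(x(y),y)-\bar z\rangle$. Every $(x,y)\in Q^+$ satisfies

$$v(y)\le\langle g_x,x(y)-x\rangle\le\|x-x(y)\|.$$

Hence $h^+\ge h+v_+^2/2$ by (6). With $u=\sqrt\beta\,v$ we get

$$I^+/I\le\mathbb E_pe^{-u_+^2/2}\le1-\tfrac13\mathbb E_p\min\{1,u_+^2\}.\tag{8}$$

Put $\omega=\mathbb E_pu_+=\frac12\mathbb E_p|u|$. Comparing $c$ with $g_y$ in step 2 gives $\mathbb E_p|a+l|\le\mathbb E_p|v|$. Therefore $\sigma\le2\mathbb E_p|v|$, and

$$\omega\ge\sqrt\beta\,\sigma/4\ge\sqrt q/16.$$

The function $u-\sqrt\beta\,a$ is affine and centered, and by Lemma 2 its mean absolute value is at most $2\omega+\sqrt2$. Fact B and Lemma 2 give

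$$(\mathbb E_pu^2)^{1/2}\le\sqrt2+\sqrt{C_0}\,(2\omega+\sqrt2)\le\sqrt{C_0}\,(2\omega+3).$$

So $1+\mathbb E_pu^2\le14C_0(1+\omega^2)$. Applying the Cauchy–Schwarz inequality to $u_+=\min\{1,u_+\}\max\{1,u_+\}$, we obtain

$$\mathbb E_p\min\{1,u_+^2\}\ge\frac{\omega^2}{1+\mathbb E_pu^2}\ge\frac{\omega^2}{14C_0(1+\omega^2)}\ge\frac q{14\cdot257\,C_0}\ge3\kappa q.$$

Substituting this into (8) proves the lemma. □

We state the theorem for general $M$ and $\Omega$.

**Theorem 1.** Let (3) hold and put $K=M\Omega/\varepsilon$. Algorithm 1 finds an $\varepsilon$-solution of (2) with probability at least $2/3$. It makes

$$\mathcal O\big(\Lambda K^2+\sqrt\Lambda\,m^{3/2}K+\Lambda^2m^2\big)$$

calls, all in $\mathcal Z$. Only $\mathcal O(K^2+m\Lambda)$ of these calls use the subgradient.

*Proof.* **Step 1: the ideal run.** Use ideal probes. Also replace $\hat\sigma$ by $\sigma$ whenever the exact average $\frac1J\sum_j|r(y_j)|$ falls outside $[\sigma/2,2\sigma]$. By Lemma 1 and Fact B, these changes affect the run with probability at most $T\delta+2Te^{-J/C_0}\le1/10$.

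Since $\nu\le s/2$, every cut of the ideal run has $\sigma\ge s/4$, and every gradient step has $\sigma\le3s$. So Lemmas 3 and 4 always apply.

**Step 2: a non-negative potential.** Let $(x^*,y^*)$ be a minimizer with value $\varphi^*$. Call an iteration *successful* if $\varphi(\bar z)\le\varphi^*+3\eta$. This is decided by the state at the start of the iteration. If some iteration is successful, the output has error at most $3\eta+2\nu\le\varepsilon$.

Let $\mathcal Y^*=y^*+\frac\eta{2V}(\mathcal Y-y^*)$. Its volume is $e^{-\beta}\operatorname{vol}\mathcal Y$, and $\varphi\le\varphi^*+\eta$ on $\{x^*\}\times\mathcal Y^*$. On an unsuccessful iteration, Lemma 1(c) gives

$$\langle g,z-\bar z\rangle\le\eta-3\eta+\nu\le-\theta\quad\text{for all }z\in\{x^*\}\times\mathcal Y^*.\tag{9}$$

Hence this set stays in $Q$ until the first success. Let $z^\circ=(x^*,y^\circ)$, where $y^\circ$ is the centroid of $\mathcal Y^*$. On $\mathcal Y^*$ we have $h(y)\le\Psi(x^*,y)$, and the right side is affine in $y$. Jensen's inequality gives $I\ge e^{-\beta-\beta\Psi(z^\circ)}>0$. Thus, until the first success,

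$$\Pi:=\ln I+\beta\Psi(z^\circ)+\beta\ge0.$$

At the start $I=1$ and $\Pi\le3\beta/2$.

**Step 3: counting.** An unsuccessful cut lowers $\Pi$ by at least $\kappa q$, by Lemma 4. In an unsuccessful gradient step $\mathbb E_\chi\hat g=g$. By Lemma 3 and (9), the expected change of $\Pi$ is then at most

$$\kappa q^2/2-\beta\gamma\theta=-\kappa q^2/2.$$

Let $A$ and $B$ be the numbers of gradient steps and cuts before the first success, or in the whole run if there is none. Summing the conditional expectations and using $\Pi\ge0$ gives $\frac\kappa2q^2\,\mathbb EA+\kappa q\,\mathbb EB\le3\beta/2$. Therefore

$$\mathbb E[qA+B]\le\frac{3\beta}{\kappa q}\le\frac F{10},\qquad \mathbb E[A+B]\le\frac{3\beta}{\kappa q^2}\le\frac T{10}.$$

The first expectation is the expected number of computations of $g_y$ before the first success. By Markov's inequality, a budget runs out before a success with probability at most $1/5$. Together with Step 1, the failure probability is at most $3/10$.

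The method makes at most $T(1+J)+mF$ calls and uses at most $T$ subgradients. It remains to note that $T=\mathcal O(K^2+m\Lambda)$, $F=\mathcal O(K\sqrt{m\Lambda}+m\Lambda)$ and $J=\mathcal O(\Lambda)$. □

The product $LR$ enters this bound only through a logarithm. For a simplex $\mathcal X$ with the $\ell_1$-norm and the entropy prox-function, $\Omega^2=\mathcal O(\log(n+1))$.

### 3.3 Non-smooth saddle-point problem

In problem (1), one function value tells us which player has to move, and the other player can wait.

Put $\eta=\varepsilon/7$. By Fact C there are $\eta$-cutting strategies on $\mathcal X$ and $\mathcal Y$, for vectors as in Lemma 1(a), with lengths $\mathcal O(N_x)$ and $\mathcal O(N_y)$, where

$$N_x=\min\{1+M^2\Omega^2/\varepsilon^2,\ n\Lambda\},\qquad N_y=\min\{1+L^2R^2/\varepsilon^2,\ m\Lambda\}.$$

> **Algorithm 2. Mixed-Oracle Saddle-Point Algorithm (`moSPA`)**
>
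> Take any $\hat z\in\mathcal Z$ and put $v_\pm=\tilde\varphi(\hat z)\pm3V$. While $v_+-v_->\eta$:
>
> 1. Put $v=(v_-+v_+)/2$ and restart both strategies.
> 2. Until one strategy has finished, probe at their current points $(\bar x,\bar y)$. If the probe value is at least $v$, give $g_x$ to the strategy on $\mathcal X$. Otherwise compute $g_y$ and give $-g_y$ to the strategy on $\mathcal Y$.
> 3. Take the weights (4) of the finished strategy, indexed by the probes that it received. If it is the strategy on $\mathcal X$, set $\hat y=\sum_t\lambda_t\bar y_t$ and $v_-=v$. Otherwise set $\hat x=\sum_t\lambda_t\bar x_t$ and $v_+=v$.
>
> **Output:** $(\hat x,\hat y)$.

There are $\mathcal O(\Lambda)$ bisection rounds and $\mathcal O(\Lambda(N_x+N_y))$ probes. We choose $\delta$ so that $\nu\le\eta$ and the run agrees with the ideal one with probability at least $2/3$.

**Theorem 2.** Let (3) hold. Algorithm 2 finds an $\varepsilon$-solution of (1) with probability at least $2/3$. It makes $\mathcal O(\Lambda(N_x+mN_y))$ calls, all in $\mathcal Z$. Only $\mathcal O(\Lambda N_x)$ of these calls use the subgradient.

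*Proof.* The counts follow from the lengths of the strategies. We show that the ideal run maintains

$$\min_x\varphi(x,\hat y)\ge v_--3\eta,\qquad \max_y\varphi(\hat x,y)\le v_++3\eta.$$

Both hold at the start, because $\varphi$ varies by at most $2V$ and $\Delta\le V$.

Suppose that the strategy on $\mathcal X$ finishes. Each probe that it received has $\varphi(\bar z_t)\ge v-\eta$. Concavity in $y$, Lemma 1(d) and (4) give, for every $x$,

$$\varphi(x,\hat y)\ge\sum_t\lambda_t\varphi(x,\bar y_t)\ge v-2\eta+\sum_t\lambda_t\langle g_{x,t},x-\bar x_t\rangle\ge v-3\eta.$$

If the strategy on $\mathcal Y$ finishes, its probes have $\varphi(\bar z_t)\le v+\eta$. In the same way, for every $y$,

$$\varphi(\hat x,y)\le v+2\eta+\sum_t\lambda_t\langle g_{y,t},y-\bar y_t\rangle\le v+3\eta.$$

At the end $v_+-v_-\le\eta$, so the gap is at most $7\eta=\varepsilon$. □

### 3.4 Lower bounds

Let $k\ge2$. Let $W$ be a $k\times m$ matrix with independent standard normal entries, rows $w_i$ and row mean $\bar w$. Consider an auxiliary oracle. Given $(b,y)\in\mathbb R^k\times\mathbb R^m$, it returns the least index $i$ that maximizes $b_i+\langle w_i,y\rangle$, together with $\langle w_i,y\rangle$.

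**Lemma 5 (cf. [8]).** Let $H$ be the transcript of a deterministic procedure that makes $T\ge1$ adaptive queries to this oracle. Then

$$\mathbb E\big\|\mathbb E[\bar w\mid H]\big\|_2^2\le\frac{8T\ln k}{k^2}.$$

*Proof.* First we show by induction that the rows are independent given the transcript. Given the past, the next query is fixed. Put $\xi_j=b_j+\langle w_j,y\rangle$. The returned index is $i$ exactly when $\xi_j<\xi_i$ for $j<i$ and $\xi_j\le\xi_i$ for $j>i$. Conditioning on the value of $\xi_i$ changes only the law of $w_i$. After that, each inequality concerns a single other row. So the product form is preserved.

Let $\hat W=\mathbb E[W\mid H]$, with rows $\hat w_i$. For $i\ne j$, conditional independence gives $\mathbb E\langle\hat w_i,\hat w_j\rangle=\mathbb E\langle w_i,w_j\rangle=0$. Hence, with the Frobenius norm,

$$\mathbb E\big\|\mathbb E[\bar w\mid H]\big\|_2^2=k^{-2}\,\mathbb E\|\hat W\|_F^2.\tag{10}$$

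Let $U(H)=\hat W/\|\hat W\|_F$, with $U=0$ if $\hat W=0$, defined as a Borel function on all transcripts. Then $\|\hat W\|_F=\mathbb E[\langle W,U(H)\rangle\mid H]$, so $\mathbb E\|\hat W\|_F^2\le\mathbb E\langle W,U(H)\rangle^2$.

Fix $\mathbf i\in\{1,\dots,k\}^T$. Let $H_{\mathbf i}$ be the transcript obtained by answering query $t$ with $(i_t,\langle w_{i_t},y_t\rangle)$, whether or not $i_t$ is a maximizer. These answers, followed by $\langle W,U(H_{\mathbf i})\rangle$, are $T+1$ linear measurements of $W$, each chosen from the results of the earlier ones. After Gram–Schmidt orthonormalization, each non-redundant measurement is standard normal given the earlier ones. By Bessel's inequality, $\langle W,U(H_{\mathbf i})\rangle^2$ is at most the sum of their squares. Thus

$$\mathbb E\exp\big(\langle W,U(H_{\mathbf i})\rangle^2/4\big)\le2^{(T+1)/2}.$$

The true transcript equals $H_{\mathbf i}$ for one of the $k^T$ sequences $\mathbf i$. Summing over them and applying Jensen's inequality gives

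$$\mathbb E\langle W,U(H)\rangle^2\le4T\ln k+2(T+1)\ln2\le8T\ln k.$$

Together with (10), this proves the lemma. □

**Theorem 3.** There is an absolute constant $c_0>0$ such that, in the standard set-up, for all $n,m\ge1$ and $\varepsilon\le1/60$,

$$N_{\rm min}\ge\frac{c_0}{\ln(1/\varepsilon)}\Big(\min\{n,\varepsilon^{-2}\}+m\min\Big\{n+m,\frac{\sqrt m}\varepsilon,\varepsilon^{-2}\Big\}\Big),\tag{11}$$

$$N_{\rm sad}\ge\frac{c_0}{\ln(1/\varepsilon)}\Big(\min\{n,\varepsilon^{-2}\}+m\min\{m,\varepsilon^{-2}\}\Big).\tag{12}$$

The bounds hold even if calls are allowed anywhere in $\mathbb R^{n+m}$.

The term $\min\{n,\varepsilon^{-2}\}$ is classical [17], and the second term of (12) is due to [8]. The new part is the second term of (11).

*Proof.* Consider a method for (2) with $N$ calls.

**Step 1: the first term.** Let $j=\min\{n,\lfloor(2\varepsilon)^{-2}\rfloor\}$ and $\varphi=\max_{i\le j}s_ix_i$ with uniform random signs $s_i$. The minimum is $-1/\sqrt j\le-2\varepsilon$. So an $\varepsilon$-solution has a negative value and determines all the signs.

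Let the oracle return the gradient of the first maximal piece. Each call then has at most $2j$ possible answers, so for a fixed seed there are at most $(2j)^N$ outputs. Hence $(2j)^N\ge\frac23\,2^j$. This gives the first term of (11) and shows that $N\ge1$, which also covers the case $n=m=1$.

**Step 2: the hard function.** In all other cases take

$$k=\Big\lfloor\min\Big\{\max\{n,\tfrac m2+1\},\ \frac{\sqrt m}{30\varepsilon},\ \frac1{(30\varepsilon)^2}\Big\}\Big\rfloor\ge2,\qquad \lambda=\frac1{6\sqrt{\max\{k,m\}}},\qquad \mu=\sqrt{\frac mk}.$$

Then $\varepsilon\le\lambda\mu/5$ and $\mathbb E\|\bar w\|_2^2=\mu^2$. By Fact D, the event $\mathcal G=\{\lambda\|W\|_{\rm op}\le1\}$ has probability at least $1-e^{-8}$.

*Case $k\le m/2+1$.* Put $\varphi=\lambda\max_i\langle w_i,y\rangle$. Let $P$ be the projector onto the orthogonal complement of the vectors $w_i-\bar w$. It is independent of $\bar w$ and has rank at least $m-k+1\ge m/2$. Put $\zeta=\|P\bar w\|_2$. At $y=-P\bar w/\zeta$ every piece equals $-\lambda\zeta$.

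*Case $k>m/2+1$.* Now $k\le n$. Put

$$\varphi(x,y)=\max_{i\le k}\Big(x_i-\frac1k\sum_{j\le k}x_j+\lambda\langle w_i,y\rangle\Big),\qquad \zeta=\|\bar w\|_2.$$

Take $y=-\bar w/\zeta$ and $x_i=-\lambda\langle w_i-\bar w,y\rangle$ for $i\le k$, with the other coordinates zero. Every piece equals $-\lambda\zeta$, and on $\mathcal G$ we have $\|x\|_2\le\lambda\|Wy\|_2\le1$.

In both cases, on $\mathcal G$ the function belongs to the standard set-up and $\min\varphi\le-\lambda\zeta$. Averaging the pieces shows that $\varphi(x,y)\ge\lambda\langle\bar w,y\rangle$ everywhere. We also have $\zeta\le\|\bar w\|_2$, and $\mathbb E\zeta\ge\mu/\sqrt\pi$ by Fact D. One query to the auxiliary oracle answers one call to the mixed oracle.

**Step 3: the second term.** Run the method six times, evaluate the six outputs and keep the best one, $\hat z$. This takes $T=6(N+1)\le12N$ calls. Outside an event of probability at most $3^{-6}+e^{-8}\le1/400$, the event $\mathcal G$ holds and $\hat z$ is an $\varepsilon$-solution. There,

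$$\langle\bar w,\hat y\rangle\le-\zeta+\mu/5.$$

On the exceptional event we still have $\langle\bar w,\hat y\rangle\le-\zeta+2\|\bar w\|_2$. By the Cauchy–Schwarz inequality,

$$\mathbb E\langle\bar w,\hat y\rangle\le-\frac\mu{\sqrt\pi}+\frac\mu5+\frac{2\mu}{20}\le-\frac\mu4.$$

For each fixed seed, $\hat y$ is a function of the transcript and has norm at most 1. So Lemma 5 gives $\mathbb E\langle\bar w,\hat y\rangle\ge-\sqrt{8T\ln k}/k$. Comparing the two bounds yields $T\ge mk/(128\ln k)$, which proves (11).

**Step 4: saddle points.** If $\varphi=f(x)$ or $\varphi=-f(y)$ with $f$ convex, the gap in (1) is the error of minimizing $f$. Step 1 therefore gives the first term of (12), and also the second when $m=1$. For $m\ge2$, define $k$ with $m/2+1$ in place of $\max\{n,m/2+1\}$. Then the first case of Step 2 applies, and $k$ is of order $\min\{m,\varepsilon^{-2}\}$. Step 3 gives the second term. □

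We can now compare the bounds.

**Corollary 1.** In the standard set-up with $\varepsilon\le1/60$, the bound (12) is tight up to powers of $\Lambda$ for all $n$ and $m$. The bound (11) is tight up to powers of $\Lambda$ whenever

$$n\ge\varepsilon^{-2},\qquad\text{or}\qquad n\le\sqrt m/\varepsilon,\qquad\text{or}\qquad m\ge\varepsilon^{-2/3}.$$

*Proof.* The first claim follows from Theorem 2.

For (2), one can run an $(\varepsilon/4)$-cutting strategy on $\mathcal Z$, with $\nu\le\varepsilon/4$, and compute $g_y$ at every probe. By Lemma 1(c) some probed point has error at most $\varepsilon/2$. So the point with the smallest probe value is an $\varepsilon$-solution. By Fact C this takes $\tilde{\mathcal O}(m\min\{n+m,\varepsilon^{-2}\})$ calls, which matches (11) if $m\ge\varepsilon^{-2}$. It also matches (11) if $m<\varepsilon^{-2}$ and $n\le\sqrt m/\varepsilon$, since then $n+m\le2\sqrt m/\varepsilon$.

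In the remaining case the second term of (11) is $m^{3/2}/\varepsilon\ge m^2$, and Theorem 1 gives $\tilde{\mathcal O}(\varepsilon^{-2}+m^{3/2}/\varepsilon)$. This matches (11) if $n\ge\varepsilon^{-2}$ or $m\ge\varepsilon^{-2/3}$. □

| Regime | Finite differences | Minimization (2) | Saddle point (1) |
|---|---|---|---|
| $m\le\varepsilon^{-2/3}$ | $m/\varepsilon^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| $\varepsilon^{-2/3}\le m\le\varepsilon^{-1}$ | $m/\varepsilon^2$ | $m^{3/2}/\varepsilon$ | $\varepsilon^{-2}$ |
| $\varepsilon^{-1}\le m\le\varepsilon^{-2}$ | $m/\varepsilon^2$ | $m^{3/2}/\varepsilon$ | $m^2$ |
| $m\ge\varepsilon^{-2}$ | $m/\varepsilon^2$ | $m/\varepsilon^2$ | $m/\varepsilon^2$ |
| $\varepsilon\le\sqrt m/(n+m)$ | $nm+m^2$ | $nm+m^2$ | $n+m^2$ |

**Table 1.** Numbers of calls up to logarithmic factors. The first four rows assume $n\ge\varepsilon^{-2}$. Every entry in the last two columns is both an upper and a lower bound.

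## 4 Possible generalizations

Corollary 1 leaves one range open for problem (2), namely $m<\varepsilon^{-2/3}$ together with $\sqrt m/\varepsilon<n<\varepsilon^{-2}$. There the complexity lies between $n+m^{3/2}/\varepsilon$ and $\min\{nm,\varepsilon^{-2}\}$, up to logarithms.

We have counted only oracle calls. Like the center of gravity method, Algorithm 1 uses exact integrals against log-concave densities, and we have not analyzed an implementation by sampling. We have also not optimized the noise level (3) or treated stochastic noise. Finally, it would be interesting to find the complexity of (1) when each player has only some of its partial derivatives. That problem contains (2), so the additive bound of Theorem 2 cannot hold for it.

## References

1. Beznosikov, A., Sadiev, A., Gasnikov, A.: Gradient-free methods with inexact oracle for convex-concave stochastic saddle-point problem. arXiv:2005.05913 (2020)
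2. Sadiev, A., Beznosikov, A., Dvurechensky, P., Gasnikov, A.: Zeroth-order algorithms for smooth saddle-point problems. arXiv:2009.09908 (2020)
3. Gladin, E., Sadiev, A., Gasnikov, A., Dvurechensky, P., Beznosikov, A., Alkousa, M.: Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434 (2021)
4. Gasnikov, A., Kovalev, D., Malinovsky, G.: An optimal algorithm for strongly convex min-min optimization. arXiv:2212.14439 (2022)
5. Fomin, I., Gasnikov, A.: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441 (2026)
6. Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)
7. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
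8. Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558 (2026)
9. Lee, Y.T., Sidford, A., Vempala, S.: Efficient convex optimization with membership oracles. COLT (2018)
10. Nesterov, Yu.: Primal-dual subgradient methods for convex problems. Math. Program. 120 (2009)
11. Cover, T.: Universal portfolios. Math. Finance 1 (1991)
12. Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. 1 (1991)
13. Bobkov, S., Ledoux, M.: From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. Geom. Funct. Anal. 10 (2000)
14. Polyak, B.: A general method of solving extremum problems. Soviet Math. Dokl. 8 (1967)
15. Nemirovski, A., Onn, S., Rothblum, U.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. 35 (2010)
16. Hanneke, S., Livni, R., Moran, S.: Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. COLT (2021)
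17. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
18. Brazitikos, S., Giannopoulos, A., Valettas, P., Vritsiou, B.-H.: Geometry of Isotropic Convex Bodies. AMS (2014)
19. Davidson, K., Szarek, S.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1 (2001)

## Appendix. General facts

**Fact A (Prékopa–Leindler inequality, see [18]).** If non-negative measurable functions on $\mathbb R^m$ satisfy $f(\frac{y+y'}2)\ge\sqrt{f_1(y)f_2(y')}$ for all $y,y'$, then $(\int f)^2\ge\int f_1\int f_2$.

**Fact B (Log-concave tails).** There is an absolute constant $C_0\ge1$ with the following property. Let $\xi$ be a centered affine function of a log-concave random vector, and let $\sigma=\mathbb E|\xi|$. Then:

- $\mathbb E\xi^2\le C_0\sigma^2$;
- $\ln\mathbb Ee^{\lambda\xi}\le C_0\lambda^2\sigma^2$ whenever $|\lambda|\sigma\le1/C_0$;
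- the average of $J$ independent copies of $|\xi|$ lies in $[\sigma/2,2\sigma]$ with probability at least $1-2e^{-J/C_0}$.

These follow from Borell's lemma, which gives $(\mathbb E|\xi|^j)^{1/j}=\mathcal O(j\sigma)$ for $j\ge1$ (see [18]), and from Bernstein's inequality.

**Fact C (Cutting strategies).** Let $U\subset\mathbb R^j$ be a convex body.

(i) If $U$ has a prox-function with $\max d=\Omega^2/2$ and $\|g\|_*\le M$ on $G$, there is an $\eta$-cutting strategy of length $\lceil M^2\Omega^2/\eta^2\rceil$. Indeed, dual averaging [10] gives $\sum_{t\le N}\langle g_t,u_t-u\rangle\le M\Omega\sqrt N$ for all $u\in U$.

(ii) If $|\langle g,u-u'\rangle|\le B$ for all $g\in G$ and $u,u'\in U$, where $B\ge\eta$, there is an $\eta$-cutting strategy of length $N=\lfloor3j\ln(B/\eta)\rfloor+1$.

For (ii), let $u_t$ be the centroid of $\{u\in U:\langle g_i,u-u_i\rangle\le0\text{ for }i<t\}$. Suppose that some $u$ has $\langle g_t,u_t-u\rangle>\eta$ for all $t\le N$. Then $u+\frac\eta B(U-u)$ survives all cuts. By Grünbaum's inequality (see [18]), each cut keeps at most a fraction $1-1/e<e^{-1/3}$ of the volume. So $(\eta/B)^j\le e^{-N/3}$, which contradicts the choice of $N$.

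**Fact D (Gaussian estimates).** A standard normal $k\times m$ matrix satisfies $\mathbb P(\|W\|_{\rm op}>\sqrt k+\sqrt m+t)\le e^{-t^2/2}$ for $t\ge0$ [19]. A standard normal vector $\xi\in\mathbb R^j$ satisfies $\mathbb E\|\xi\|_2\ge\mathbb E\|\xi\|_1/\sqrt j=\sqrt{2j/\pi}$.
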